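\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}
\title{A Short Proof of the Comparison Between Expected and Observed Fisher Information in Interval Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval around a maximum likelihood estimate can be built from either the observed or the expected Fisher information matrix. A theorem of Jiang states that the confidence level obtained from the expected information has asymptotically no larger mean squared error (MSE), and a strictly smaller one under a variance condition. We give a short, self-contained proof for vector parameters and independent, not necessarily identically distributed data. It uses a first-order expansion, Pythagoras' theorem and a form of Fatou's lemma. The strict inequality is obtained as stated. The non-strict inequality is obtained unless both MSEs are $o(1/n)$ along a common subsequence. This exception cannot be removed: for the intercept of a linear regression on $k$ Gaussian regressors, the ratio of the MSEs tends to $2/k$.
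\end{abstract}

\begin{IEEEkeywords}
Maximum likelihood, Fisher information, confidence level, uniform integrability
\end{IEEEkeywords}

\section{Introduction}

In a regular model, the maximum likelihood estimate (MLE) $\hat\theta_n$ of a parameter $\theta^*\in\mathbb R^p$ satisfies
\begin{equation}\label{eq:an}
\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{\text{dist}}N(0,\bar F^{-1}),
\end{equation}
where $\bar F$ is the limiting Fisher information matrix (FIM) per observation. To turn \eqref{eq:an} into an interval, one replaces $\bar F$ by the observed or the expected FIM at $\hat\theta_n$. Either choice perturbs the confidence level. Write $\MSE_H$ and $\MSE_F$ for the respective mean squared perturbations. Jiang \cite[Theorem 1]{jiang} states that
\begin{equation}\label{eq:claim}
\liminf_{n\to\infty}\frac{\MSE_H}{\MSE_F}\ge 1
\end{equation}
for each component of the parameter, with strict inequality under an additional variance condition. This paper gives a simpler proof, together with a necessary correction to the non-strict statement.

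Which FIM is preferable depends on what is being estimated. Efron and Hinkley \cite{eh} favor the observed information for the variance conditional on an ancillary statistic, and Lindsay and Li \cite{ll} favor it for the realized squared error. For the unconditional covariance, Cao and Spall \cite{cs} and Cao \cite{cao} favor the expected information. Yuan and Spall \cite{ys} carry this comparison over to confidence levels for a scalar parameter, and \cite{jiang} treats vector parameters. The proof in \cite{jiang} imports three lemmas from Cao's dissertation, whose preliminary section runs to more than twenty pages. It adds two further lemmas, splits the difference of the squared errors into four parts, and estimates the expectation of each.

The orthogonal decomposition used below is the one in \cite{cao}, which builds on \cite{ll}. It is an instance of a classical principle, for which see Pierce \cite{pierce}: a centered statistic with an efficient estimate substituted for the parameter is asymptotically uncorrelated with that estimate. Our simplification lies in the passage to expectations. The theorem needs only a \emph{lower} bound on $\MSE_H$, and Fatou's lemma gives one from convergence in probability. It needs only an \emph{upper} bound on $\MSE_F$, which is easy because that confidence level is a bounded, locally Lipschitz function of the MLE. Thus neither inverse FIM has to be expanded beyond first order, and no moment of either inverse, or of its remainder, has to be estimated. No lemma of \cite{jiang} or \cite{cao} is used.

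\section{Mathematical Modeling}

\subsection{Problem Description}

Let $X_1,X_2,\dots$ be independent, with densities or mass functions $f_i(x,\theta)$, where $\theta=(t_1,\dots,t_p)^T$. Put $l_i(\theta)=-\log f_i(X_i,\theta)$ and $l=\sum_{i=1}^n l_i$. The observed and expected FIMs are
\[
\bar H_n(\theta)=n^{-1}\nabla^2l(\theta),\qquad \bar F_n(\theta)=E_\theta\bar H_n(\theta).
\]
An expectation without a subscript is taken under $\theta^*$.

Fix a component $j$ and a significance level $\alpha\in(0,1)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, let $z=\Phi^{-1}(1-\alpha/2)$, and let $v$ be the $(j,j)$ entry of $n\operatorname{cov}(\hat\theta_n)$. As in \cite{jiang}, the interval for $t_j^*$ built from an information matrix $M$ is assigned the confidence level
\[
G(M,v)=\psi\!\left(\frac{M^{-1}(j,j)}{v}\right),\qquad \psi(u)=2\Phi(z\sqrt u)-1 .
\]
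The nominal level is $\psi(1)=1-\alpha$. Where the formula is undefined, for example at singular $M$, the function $G$ may be given any measurable values in $[0,1]$. With $\hat H=\bar H_n(\hat\theta_n)$ and $\hat F=\bar F_n(\hat\theta_n)$, the quantities to be compared are
\[
\MSE_H=E\big[(G(\hat H,v)-(1-\alpha))^2\big],\qquad
\MSE_F=E\big[(G(\hat F,v)-(1-\alpha))^2\big].
\]
A positive number divided by zero is read as $+\infty$.

\subsection{Notation}

We mostly suppress the index $n$. ``Bounded'' and ``uniformly integrable'' refer to all sufficiently large $n$, and $C$ denotes constants independent of $n$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\partial_r=\partial/\partial t_r$, and $e_j$ for the $j$th unit vector. The deterministic quantities we need are
\[
F=\bar F_n(\theta^*),\quad a=F^{-1}e_j,\quad \kappa=F^{-1}(j,j),\quad
D_r=\partial_r\bar F_n(\theta^*),\quad K_r=E\,\partial_r\bar H_n(\theta^*).
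\]
The random ones are
\[
h=\sqrt n(\hat\theta_n-\theta^*),\qquad Z=n^{-1/2}\nabla l(\theta^*),\qquad
W=\sqrt n\,(\bar H_n(\theta^*)-F),
\]
\[
R=h+F^{-1}Z,\qquad Y=W-\sum_{r=1}^pE[WZ_r]\,(F^{-1}Z)_r,\qquad A=a^TYa .
\]

\subsection{Conditions}

As in \cite{jiang}, the MLE is assumed to satisfy \eqref{eq:an}. We use only the consequence $h=O_p(1)$. The other regularity conditions are as follows.

\begin{itemize}
\item[C1.] \emph{Derivatives and interchange.} On an open ball centered at $\theta^*$, each $l_i$ is three times continuously differentiable, and the integrals of $f_i$, $(\nabla l_i)f_i$ and $(\nabla^2l_i)f_i$ can be differentiated under the integral sign.
\item[C2.] \emph{Limits and bounds.} $F$ converges to a positive definite matrix $\bar F$, and $K_r$ and $E|W|^2$ are bounded.
\item[C3.] \emph{Lindeberg condition.} Let $\eta_i$ be any fixed first or second partial derivative of $l_i$ at $\theta^*$, minus its mean. For every $\varepsilon>0$,
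\begin{equation}\label{eq:lind}
n^{-1}\sum_{i=1}^nE\big[\eta_i^2\,\mathbf 1\{|\eta_i|>\varepsilon\sqrt n\}\big]\to0 .
\end{equation}
\item[C4.] \emph{Law of large numbers and continuity.} For every $m>0$, the supremum of $|\partial_r\bar H_n(\theta)-K_r|$ over $|\theta-\theta^*|\le m/\sqrt n$ tends to zero in probability. The functions $\partial_r\bar F_n$ are equicontinuous at $\theta^*$.
\item[C5.] \emph{Dominated convergence.} The order $R=O_p(n^{-1/2})$, which Lemma~\ref{lem:lin} derives from the preceding conditions, is preserved in mean square: $E|R|^2=O(1/n)$.
\end{itemize}

The paper \cite{jiang} describes its conditions by type and refers to \cite[pp.~25--28]{cao} for details. Conditions C1--C5 are a precise form of the hypotheses as \cite{jiang} describes and uses them; we do not claim an item-by-item match with Cao's list. In particular, the dominated convergence hypothesis is used there to pass from the stochastic order of a term to the order of its moments, as in \cite[Lemma 3 and (9)]{jiang}. Condition C5 asks this of a single term, which involves neither $\hat H$ nor $\hat F$. A plain moment condition implying C5 is given after Lemma~\ref{lem:lin}.

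The condition for strict inequality is
\begin{equation}\label{eq:strict}
\liminf_{n\to\infty}E A^2>0 .
\end{equation}
Since $A$ is $n^{-1/2}$ times a sum of independent centered terms, $EA^2$ is the average of their variances. Hence \eqref{eq:strict} is condition (5) of \cite{jiang} for the entry $(j,j)$.

\subsection{Existing Lemmas}

We quote only two textbook facts.

\begin{lemma}\label{lem:ui}
(a) If $\xi_n$ is uniformly integrable and tends to zero in probability, then $E|\xi_n|\to0$.

(b) Let $\eta_i$ be independent, centered and satisfy \eqref{eq:lind}, and let $S_n=n^{-1/2}\sum_{i\le n}\eta_i$ have bounded variance. Then $S_n^2$ is uniformly integrable.
\end{lemma}

Part (a) is contained in \cite[Theorem 3.5]{bill}. For (b), it suffices to consider subsequences on which $ES_n^2$ has a limit $\sigma^2\ge0$. On such a subsequence, $S_n\to N(0,\sigma^2)$ in distribution by Lindeberg's theorem. Nonnegative variables that converge in distribution, with means converging to the finite mean of the limit, are uniformly integrable \cite[Theorem 3.6]{bill}.

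\section{Theoretical Analysis}

\subsection{Preliminary Results}

The first lemma is a form of Fatou's lemma, proved by the positive-part device familiar from Scheff\'e's theorem.

\begin{lemma}\label{lem:fatou}
If $T_n-L_n\to0$ in probability and $L_n^2$ is uniformly integrable, then $ET_n^2\ge EL_n^2-o(1)$.
\end{lemma}

\begin{IEEEproof}
Since $L_n=O_p(1)$, the variable $(L_n^2-T_n^2)^+$ tends to zero in probability. It is at most $L_n^2$, so its expectation tends to zero by Lemma~\ref{lem:ui}(a).
\end{IEEEproof}

The second lemma says that, to first order, $\hat F-F$ is linear in the score, while $\hat H-\hat F$ is orthogonal to the score.

\begin{lemma}\label{lem:lin}
Assume \eqref{eq:an} and C1--C4. Then the $D_r$ are bounded, $R=O_p(n^{-1/2})$, and
\begin{gather}
EZ=0,\qquad E[ZZ^T]=F,\qquad EY=0,\qquad E[YZ_r]=0\quad(1\le r\le p),\label{eq:orth}\\
\sqrt n(\hat F-F)=-\sum_rD_r(F^{-1}Z)_r+o_p(1),\qquad \sqrt n(\hat H-\hat F)=Y+o_p(1).\label{eq:lin}
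\end{gather}
\end{lemma}

\begin{IEEEproof}
Differentiate the three integrals in C1, using $\partial_rf_i=-(\partial_rl_i)f_i$, and sum over $i$. By independence, this gives Bartlett's identities
\begin{equation}\label{eq:bart}
EZ=0,\qquad E[ZZ^T]=F,\qquad D_r=K_r-E[WZ_r].
\end{equation}
The first two identities and the definition of $Y$ give \eqref{eq:orth}. The third, with C2 and the Cauchy--Schwarz inequality, shows that $E[WZ_r]$ and $D_r$ are bounded.

Since $h=O_p(1)$, the mean value theorem and C4 give, uniformly in $\tau\in[0,1]$,
\begin{align}
\sqrt n\big(\bar H_n(\theta^*+\tau h/\sqrt n)-F\big)&=W+\tau\sum_rK_rh_r+o_p(1),\label{eq:H}\\
\sqrt n(\hat F-F)&=\sum_rD_rh_r+o_p(1).\label{eq:F}
\end{align}
With probability tending to one, $\hat\theta_n$ lies in the ball of C1, and then $\nabla l(\hat\theta_n)=0$. The right side of \eqref{eq:H} is $O_p(1)$, so on this event
\begin{equation}\label{eq:score}
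0=Z+\Big(\int_0^1\bar H_n(\theta^*+\tau h/\sqrt n)\,d\tau\Big)h=Z+Fh+O_p(n^{-1/2}).
\end{equation}
Thus $R=O_p(n^{-1/2})$, and $h$ may be replaced by $-F^{-1}Z$ on the right sides of \eqref{eq:H} and \eqref{eq:F}. This gives the first formula in \eqref{eq:lin}. For the second, subtract \eqref{eq:F} from \eqref{eq:H} at $\tau=1$ and use $K_r-D_r=E[WZ_r]$ from \eqref{eq:bart}.
\end{IEEEproof}

\emph{Remark (not needed for the proof).} Let $\rho$ be the radius of the ball in C1, and let $J$ be the supremum of $\sum_r|\partial_r\bar H_n|$ over that ball. If $\hat\theta_n$ is in the ball, the first equality in \eqref{eq:score} gives $\sqrt n|R|\le C|h|(|W|+J|h|)$. Otherwise $\sqrt n\le|h|/\rho$, and so $\sqrt n|R|\le C|h|(|h|+|Z|)$. By H\"older's inequality, C5 holds whenever $h$, $Z$, $W$ and $J$ have bounded sixth moments.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:an} and C1--C5, fix any $j\in\{1,\dots,p\}$, and put $c=z\varphi(z)/\kappa$. Then $n\,\MSE_F$ is bounded and
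\begin{equation}\label{eq:gap}
n\,\MSE_H\ \ge\ n\,\MSE_F+c^2EA^2-o(1).
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] if \eqref{eq:strict} holds, then $\liminf_{n}\MSE_H/\MSE_F>1$;
\item[(b)] whether or not \eqref{eq:strict} holds, $\liminf_{n}\MSE_H/\MSE_F\ge1$ unless both MSEs are $o(1/n)$ along a common subsequence.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let
\[
T_F=\sqrt n\,\big(1-\alpha-G(\hat F,v)\big),\qquad T_H=\sqrt n\,\big(1-\alpha-G(\hat H,v)\big),
\]
so that $ET_F^2=n\,\MSE_F$ and $ET_H^2=n\,\MSE_H$.

\emph{Linearization.} The variables $h_j$ and $-a^TZ$ have variances $v$ and $\kappa$, and they differ by $R_j$. By C5, $|\sqrt v-\sqrt\kappa|\le(ER_j^2)^{1/2}=O(n^{-1/2})$. Hence the number $b=\sqrt n(v-\kappa)$ is bounded.

The function $G$ is smooth near the limit of $(F,\kappa)$, and $\psi'(1)=z\varphi(z)$. Therefore, as $(\Delta,\delta)\to0$ and uniformly in large $n$,
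\begin{equation}\label{eq:G}
1-\alpha-G(F+\Delta,\kappa+\delta)=c\,(a^T\Delta a+\delta)+o(|\Delta|+|\delta|).
\end{equation}
Substituting \eqref{eq:lin} gives
\[
T_F=L+o_p(1),\qquad T_H=L+cA+o_p(1),\qquad\text{where } L=c\Big(b-\sum_r(a^TD_ra)(F^{-1}Z)_r\Big).
\]
Since $L$ is an affine function of $Z$, \eqref{eq:orth} gives $E[LA]=0$.

\emph{Uniform integrability.} By C2, C3 and Lemma~\ref{lem:ui}(b), $|Z|^2$ and $|W|^2$ are uniformly integrable. Hence so is $(L+cA)^2$, and by C5 so is $|h|^2$. The same then holds for $T_F^2$, because
\[
|T_F|\le C(1+|h|).
\]
To see this bound, choose a small fixed $\varepsilon>0$. On $|\theta-\theta^*|\le\varepsilon$ the $\bar F_n$ are uniformly Lipschitz, by C4 and the boundedness of the $D_r$. So if $|\hat\theta_n-\theta^*|\le\varepsilon$, the bound follows from \eqref{eq:G}. Otherwise $|T_F|\le\sqrt n\le|h|/\varepsilon$, since confidence levels lie in $[0,1]$. In particular, $n\,\MSE_F$ is bounded.

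\emph{Comparison.} Apply Lemma~\ref{lem:fatou}, then Pythagoras' theorem, then Lemma~\ref{lem:fatou} again:
\begin{equation}\label{eq:chain}
ET_H^2\ \ge\ E(L+cA)^2-o(1)\ =\ EL^2+c^2EA^2-o(1)\ \ge\ ET_F^2+c^2EA^2-o(1).
\end{equation}
This is \eqref{eq:gap}. Part (a) follows because $c$ has a positive limit and $n\,\MSE_F$ is bounded. For (b), suppose that $\MSE_H\le\lambda\,\MSE_F$ along a subsequence, with $\lambda<1$. Then \eqref{eq:gap} gives $(1-\lambda)\,n\,\MSE_F\le o(1)$ there, so both MSEs are $o(1/n)$ along that subsequence.
\end{IEEEproof}

The exception in (b) is narrow. Let $g$ be the gradient of $\theta\mapsto\bar F_n(\theta)^{-1}(j,j)$ at $\theta^*$, so that $g_r=-a^TD_ra$. The first inequality in \eqref{eq:chain} reads
\[
n\,\MSE_H\ge c^2\big(b^2+g^TF^{-1}g+EA^2\big)-o(1).
\]
The exception can therefore occur only if $b$, $g$ and $EA^2$ all tend to zero along one subsequence.

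The statement in \cite{jiang} does not make this exception. However, the last step of its proof, \cite[(12)]{jiang}, divides $n(\MSE_H-\MSE_F)$ by $n\,\MSE_F$, knowing only that the numerator has nonnegative lower limit. That step is justified when $n\,\MSE_F$ stays away from zero, a case covered by (b). The next section shows that \eqref{eq:claim} is false without some such restriction.

\section{Study of an Example}

Let $X_i=(w_i,y_i)$ be i.i.d., with
\[
y_i=x_i^T\theta+\epsilon_i,\qquad x_i=(1,w_i^T)^T,\qquad w_i\sim N(0,I_k),\qquad \epsilon_i\sim N(0,1),
\]
where $w_i$ and $\epsilon_i$ are independent. Here $p=k+1$, and we take $j=1$, the intercept.

\begin{theorem}\label{thm:ex}
This model satisfies \eqref{eq:an} and C1--C5, and $\MSE_H/\MSE_F\to2/k$. In particular, \eqref{eq:claim} fails for every $k\ge3$.
\end{theorem}

\begin{IEEEproof}
We have $\hat H=n^{-1}\sum_ix_ix_i^T$, $\bar F_n(\theta)\equiv I$ and $h=-\hat H^{-1}Z$. The third derivatives of $l_i$ vanish, and the first and second are i.i.d.\ with all moments finite. So \eqref{eq:an} and C1--C4 hold. Given the regressors, $Z\sim N(0,\hat H)$. Therefore
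\[
v=E\hat H^{-1}(1,1),\qquad E|R|^2=E\operatorname{tr}(\hat H-2I+\hat H^{-1})=E\operatorname{tr}\hat H^{-1}-p .
\]

Take $n>k+4$. The entry $\hat H^{-1}(r,r)$ equals $n$ divided by the squared distance from the $r$th column of the design matrix to the span of the other $k$ columns. For $r>1$, that column is standard Gaussian and independent of the others. For $r=1$, it is a fixed vector of length $\sqrt n$, and the span is a uniformly distributed $k$-dimensional subspace. Rotation invariance gives the classical laws
\[
\hat H^{-1}(1,1)\overset{d}{=}1+\frac{Q}{Q_n},\qquad \hat H^{-1}(r,r)\overset{d}{=}\frac n{Q_n}\quad(r>1),
\]
where $Q\sim\chi^2_k$ and $Q_n\sim\chi^2_{n-k}$ are independent. Also,
\[
EQ_n^{-1}=\frac1{n-k-2},\qquad EQ_n^{-2}=\frac1{(n-k-2)(n-k-4)} .
\]
It follows that $E|R|^2=k(k+3)/(n-k-2)$, which proves C5. It also follows that $v=1+k/(n-k-2)$ and that $n/Q_n\to1$ in $L^2$. Hence
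\[
n\Big(\frac{1+Q/Q_n}{v}-1\Big)\to Q-k\ \text{ in }L^2,\qquad n\Big(\frac1v-1\Big)\to-k .
\]
For large $n$, both $(1+Q/Q_n)/v$ and $1/v$ lie in $[1/2,\infty)$, where $\psi$ has a bounded continuous derivative. Thus
\[
n^2\,\MSE_H\to\psi'(1)^2E(Q-k)^2=2k\,\psi'(1)^2,\qquad n^2\,\MSE_F\to k^2\,\psi'(1)^2,
\]
and the ratio tends to $2/k$.
\end{IEEEproof}

In this example the expected FIM misses the variance inflation, about $k/n$, caused by fitting the slopes. The inverse observed FIM is unbiased for the true variance and has standard deviation about $\sqrt{2k}/n$. For $k\ge3$, the bias of the former is the larger error.

\section{Conclusions and Future Work}

To first order, the error in the confidence level from the observed FIM equals the error from the expected FIM plus an orthogonal term. Because confidence levels are bounded, the one-line comparison \eqref{eq:chain} turns this fact into the inequality between MSEs. This proves the strict part of Jiang's theorem, and the non-strict part outside a degenerate case in which Theorem~\ref{thm:ex} shows that it can fail.

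In the degenerate case either FIM can be better, as $k=1$ and $k=3$ show. A general criterion for deciding between them would require terms of the next order, and we leave it open.

\end{document}
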